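# The Optimal Variance of Minibatch Acceptance Tests with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the least asymptotic variance of an exact Metropolis-Hastings test that may carry an auxiliary variable from one iteration to the next. The log acceptance ratio is observed with Gaussian minibatch noise of known variance, possibly zero. For every target, proposal and square-integrable function, the optimum is the sum of the positive-lag autocovariances of a Barker chain. We construct tests that approach this value without knowing the target or the function. They use a correction variable with feedback and, outside degenerate cases, improve strictly on the Metropolis rule. The same formula gives the optimum over all exact samplers that use one minibatch per step, including samplers with momentum.

## 1 INTRODUCTION

Markov chain Monte Carlo is expensive on large datasets because each Metropolis-Hastings (M-H) test reads all of the data. Seita et al. (2017) estimate the log acceptance ratio from a minibatch and treat its error as Gaussian. They then add a correction variable, so that the total noise imitates the logistic variable in the test of Barker (1965). They observe that Barker's test gives up some efficiency relative to the Metropolis test. They also suggest that momentum, which persists across minibatches, escapes the information limit of a single minibatch.

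Their correction variable is drawn afresh at each step. We ask what happens if it, too, may depend on the past. *How efficient can an exact test be if it has memory?*

For reversible tests without memory or noise, the Metropolis rule is optimal (Peskun, 1973; Tierney, 1998). Under Gaussian noise it stays exact if half the noise variance is subtracted from the estimate (Ceperley and Dewing, 1999). Tests with memory have been proposed by Creutz (1983) and Neal (2020), but to our knowledge the best possible performance is unknown, even without noise.

The answer is determined by Barker's test. Let $G$ be the Barker chain with the same variance penalty, and let $c_k(f)$ be the lag-$k$ autocovariance of $f$ along it. We prove that

$$
\inf_{\text{exact tests with memory}}\operatorname{var}(f)\;=\;\sum_{k\ge1}c_k(f)\;=\;\tfrac12\big(\operatorname{var}_G(f)-c_0(f)\big), \tag{1}
$$

where $\operatorname{var}$ denotes asymptotic variance. Our contributions are these:

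- We prove the lower bound in (1), in a form valid for every run length.
- We construct one family of tests that approaches it for all targets and functions.
- We prove the same formula for arbitrary exact minibatch samplers, with $G$ a many-state version of Barker's test. For slowly mixing functions, memory is therefore worth a factor of two over $G$, and no more.
- We deduce that, for the best samplers, shrinking the minibatch never reduces the error per data point read.

## 2 PRELIMINARIES

Let $\pi$ be the target and $q$ a proposal that never returns the current state. Write

$$
\Delta(\theta,\theta')=\log\frac{\pi(d\theta')\,q(d\theta\mid\theta')}{\pi(d\theta)\,q(d\theta'\mid\theta)},
$$

and assume this is finite. Barker's test accepts with probability $S(\Delta)$, where $S(x)=(1+e^{-x})^{-1}$.

### 2.1 NOTATION

All spaces are standard Borel. A *memory* is an auxiliary variable $\xi$ whose stationary conditional law $\nu(\cdot\mid\theta)$ does not depend on the target. Examples are a momentum, a direction of travel, or a retained uniform variable. The state is $X=(\theta,\xi)$, and chains start from $\pi\otimes\nu$.

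We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the stationary law. Throughout, $f\in L^2(\pi)$ has mean zero, and

$$
T_n=\sum_{t=1}^n f(\theta_t),\qquad \operatorname{var}(f)=\limsup_{n\to\infty}\frac1n\,\mathbb E\,T_n^2 .
$$

### 2.2 TESTS AND SAMPLERS

We study two classes of methods. In both, the minibatch noise is fresh at each step.

**Tests.** A proposal $\theta'\sim q(\cdot\mid\theta)$ is drawn, and then $\Delta^*\sim\mathcal N(\Delta,\sigma^2)$. Here $\sigma=\sigma(\theta,\theta')\ge0$ is a known symmetric function, so the batch size may depend on the pair. A test is any randomized rule that sees $(\theta,\xi,\theta',\Delta^*)$, selects $\theta$ or $\theta'$, and updates $\xi$. It is *exact* if it preserves $\pi\otimes\nu$ for every target and proposal.

**Samplers.** A sampler sees the whole minibatch log likelihood and may move anywhere. Let $\pi\propto e^{\ell}p_0$ with prior $p_0$. Fix $\phi:\Theta\to\mathbb R^d$ and put

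$$
\ell_w=\ell+w\cdot\phi,\qquad \pi_w\propto e^{\ell_w}p_0 .
$$

Assume $\pi_w$ is normalizable for $w$ in a neighborhood of $0$. When the target is $\pi_w$, a minibatch of size $b$ gives $\ell_{w^*}$, with $w^*\sim\mathcal N(w,I/b)$. The estimate

$$
\Lambda^*(\theta,\theta')=\ell_{w^*}(\theta')-\ell_{w^*}(\theta)
$$

then has variance $\sigma^2(\theta,\theta')=|\phi(\theta')-\phi(\theta)|^2/b$. A sampler is any randomized rule that sees $(X,w^*)$ and returns a new state. It is *exact* if it preserves $\pi_w\otimes\nu$ for all $w$ in the neighborhood.

This is the usual normal approximation with known covariance. For $N$ data points with log likelihoods $l_i$ and mean $\bar l$, take $\phi=\sqrt N\,(l_i-\bar l)_{i\le N}$. Exactness then means that the sampler stays correct when the data are slightly reweighted.

### 2.3 RELATED WORK

Łatuszyński and Roberts (2013) showed that the noise-free Metropolis test has variance at least the right side of (1). Our result extends their inequality to all exact tests with memory and noise, and shows that it is sharp on every instance.

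Adding memory, or lifting, can in general reduce a relaxation time to its square root (Chen et al., 1999; Eberle and Lörler, 2024). Fresh randomness can prevent this: a momentum version of random-scan Gibbs sampling gains at most a factor of four (*Accelerated Gibbs*, Section 6.1).

For minibatch methods, Zhang et al. (2020) give worst-case lower bounds for exact tests without memory. Johndrow et al. (2020) bound the order of the cost of general subsampling chains, and note that their cost measure may be loose for non-reversible ones. These works do not identify an optimal variance.

Exact minibatch methods are often built by data augmentation (Maclaurin and Adams, 2014; Yuan and Wang, 2024). Improving the step taken given the augmented variable is related to the sandwich algorithms of Hobert and Marchev (2008).

## 3 THE BARKER CHAIN AND THE OPTIMUM

### 3.1 POOLING THE STATE WITH THE MINIBATCH

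In stationarity, both the current state and the minibatch carry information about the target. We combine them into one statistic $Y$.

For tests, fix a measurable ordering of $\Theta$ and write $\{\theta,\theta'\}=\{\theta_-<\theta_+\}$. Let $Y=(\theta_-,\theta_+,z)$, where

$$
z=\begin{cases}\Delta^*-\sigma^2/2,&\theta=\theta_-,\\ -(\Delta^*-\sigma^2/2),&\theta=\theta_+.\end{cases}
$$

Let $\hat\pi_Y$ put mass $S(z)$ on $\theta_+$ and $S(-z)$ on $\theta_-$. Drawing from $\hat\pi_Y$ is Barker's test applied to $\Delta^*-\sigma^2/2$.

For samplers, let $Y=bw^*+\phi(\theta)$ and

$$
\hat\pi_Y(d\theta')\;\propto\; e^{-|Y-\phi(\theta')|^2/(2b)}\,\pi(d\theta')\;\propto\; e^{\Lambda^*(\theta,\theta')-\sigma^2(\theta,\theta')/2}\,p_0(d\theta').
$$

This is the same rule with all states competing at once.

Given $\theta$, the statistic $Y$ is equivalent to what the method observes. Every method therefore draws $Y$ given $\theta$, and then applies some Markov kernel $A_Y$ to $X$.

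**Lemma 1.** *In both classes, and for every target, the conditional law of $\theta$ given $Y$ is $\hat\pi_Y$. A method is exact if and only if, for every target (and proposal), $A_Y$ almost surely preserves $\hat\pi_Y\otimes\nu$.*

The proof, in Appendix A.1, adapts the completeness argument of Lehmann and Scheffé (1950).

### 3.2 THE MAIN RESULT

The *Barker chain* $G$ draws $Y$ given $\theta$ and then a new state from $\hat\pi_Y$. Put $K\psi(\theta)=\mathbb E[\psi(Y)\mid\theta]$. Its adjoint is $K^*u(y)=\hat\pi_y(u)$, so $G=KK^*$ is self-adjoint with spectrum in $[0,1]$ (Liu et al., 1994). Define

$$
c_k=\langle f,G^kf\rangle\ge0,\qquad V(f)=\sum_{k\ge1}c_k\in[0,\infty].
$$

The Barker chain itself has asymptotic variance $c_0+2V(f)$.

**Theorem 1.** *For tests and for samplers, the infimum of $\operatorname{var}(f)$ over all exact methods with memory equals $V(f)$.*

This follows from Theorems 2 and 3 in Section 5.

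## 4 A CORRECTION VARIABLE WITH MEMORY

We keep a running total of fluctuations and use it to tilt later decisions. Similar feedback appears in thermostats (Hoover, 1985) and herding (Welling, 2009). Here it must satisfy Lemma 1 exactly, while adding almost no noise of its own.

Fix $\epsilon\in(0,1)$ and a measurable $g:\Theta\to[0,1]^m$. Set

$$
a=\frac{1+\epsilon}{2},\qquad s=\frac{m}{4\epsilon},
$$

and let $\nu$ be the density of $m$ independent logistic variables of scale $s$. We write $\le_{\rm cx}$ for the convex order.

**Lemma 2.** *Let $U\in\mathbb R^m$ have mean zero and $|U|_1\le m$, and let $\xi\sim\nu$ be independent of $U$. Then*

$$
\xi-(1-a)U\;\le_{\rm cx}\;\xi+aU .
$$

The proof is in Appendix A.2. Pomatto et al. (2020) showed that independent noise can turn an inequality between variances into stochastic dominance. Lemma 2 is a multivariate version of that idea in which one noise law serves every $U$.

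Fix $y$, let $(\theta,\xi)\sim\hat\pi_y\otimes\nu$, and put

$$
U=g(\theta)-\hat\pi_y(g),\qquad \zeta=\xi+ag(\theta).
$$

After a shift by $a\hat\pi_y(g)$, Lemma 2 says that $\zeta-U\le_{\rm cx}\zeta$.

We now use the measurable form of Strassen's theorem (Leskelä and Vihola, 2017, Theorem 1.3). If two probability kernels into $\mathbb R^m$ have finite first moments and are in convex order at every parameter value, they admit a martingale coupling that is measurable in the parameter. Taking $\hat\pi_y$ as the parameter and disintegrating gives a kernel $R_y$. It carries the law of $\zeta-U$ to the law of $\zeta$, and its increments have conditional mean zero.

---

**Algorithm 1.** One iteration from $(\theta,\xi)$.

1. Draw the proposal (for a test) and the minibatch, and form $\hat\pi_Y$.
2. With probability $\epsilon$, draw the new $\theta$ from $\hat\pi_Y$, keep $\xi$, and stop.
3. Otherwise set $\zeta=\xi+ag(\theta)$ and $U=g(\theta)-\hat\pi_Y(g)$.
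4. Draw $\zeta_{\rm new}\sim R_Y(\zeta-U,\cdot)$.
5. Draw $\theta_{\rm new}$ from the law proportional to $\nu(\zeta_{\rm new}-ag(\cdot))\,\hat\pi_Y$.
6. Set $\xi_{\rm new}=\zeta_{\rm new}-ag(\theta_{\rm new})$.

---

- The algorithm depends on the data only through $\hat\pi_Y$.
- For a test, step 5 accepts when $\Delta^*+X_{\rm corr}>0$. With $X_{\log}$ a standard logistic variable,

$$
X_{\rm corr}=X_{\log}-\frac{\sigma^2}{2}+\log\frac{\nu(\zeta_{\rm new}-ag(\theta'))}{\nu(\zeta_{\rm new}-ag(\theta))}.
$$

- The last term is at most $4\epsilon$ in absolute value. Each decision is thus close to Barker's, and the gain accumulates over many steps.

## 5 ANALYSIS

We give the lower bound, the matching upper bound, and two consequences. The proofs are in Appendices A.3 to A.6.

### 5.1 A LOWER BOUND FOR EVERY RUN LENGTH

**Theorem 2.** *For every exact method and every $n\ge1$,*

$$
\frac1n\,\mathbb E\,T_n^2\;\ge\;\sum_{k\ge1}\Big(1-\frac1n\Big)^{k-1}c_k . \tag{2}
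$$

*This also holds if a different exact rule, with the same $\nu$, is used at each step.*

The right side increases to $V(f)$ as $n\to\infty$. If $Gf=(1-\gamma)f$, the bound reads

$$
\operatorname{Var}(T_n/n)\ge\frac{1-\gamma}{1+(n-1)\gamma}\,\|f\|^2 .
$$

For small $\gamma$, every exact method therefore needs on the order of $1/\gamma$ steps to halve the variance of this average. The square-root speedup of lifting is unavailable.

### 5.2 APPROACHING THE BOUND

Let $g_1,g_2,\dots$ list the indicators of a countable algebra that generates the $\sigma$-field of $\Theta$. Let $\operatorname{var}_{m,\epsilon}$ be the asymptotic variance of Algorithm 1 with $g=(g_1,\dots,g_m)$.

**Theorem 3.** *Algorithm 1 is exact. For every target (and proposal) and every $f$,*

$$
\limsup_{m\to\infty}\operatorname{var}_{m,\epsilon}(f)\le V(f)+2\epsilon\,\big(V(f)+c_0\big).
$$

*If $\Theta$ is finite and $g$ contains the indicators of all its points, the bound holds without the limit.*

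### 5.3 COMPARISON WITH THE METROPOLIS TEST

Let $\operatorname{var}_{\rm Met}$ refer to the test that accepts with probability $1\wedge e^{\Delta^*-\sigma^2/2}$.

**Corollary 1.** *This test has the least variance among exact tests without memory. Suppose $f\ne0$, $V(f)<\infty$, and $\Delta^*\ne\sigma^2/2$ almost surely. Then*

$$
\operatorname{var}_{\rm Met}(f)>V(f),
$$

*so Algorithm 1 is strictly better for suitable $m$ and $\epsilon$.*

The condition on $\Delta^*$ is automatic when $\sigma>0$.

### 5.4 DEPENDENCE ON THE BATCH SIZE

**Corollary 2.** *Let $V_b(f)$ be the optimum over samplers with batch size $b$. Then $bV_b(f)$ is nonincreasing in $b$, and*

$$
bV_b(f)\ge|\operatorname{Cov}_\pi(f,\phi)|^2 .
$$

The product $bV_b(f)$ is the best variance per data point read. Its lower bound here is the Cramér-Rao bound, which can be far from sharp, as Section 6.2 shows.

## 6 EXAMPLES

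### 6.1 TWO STATES

Take two states, always propose the other one, and let $\Delta(\theta_-,\theta_+)=(\tfrac12-\alpha)\sigma^2$ with $\alpha\in(0,1)$ fixed. From $\theta_-$, the variable $z$ has density

$$
C_\sigma\, e^{-\alpha z-z^2/(2\sigma^2)},
$$

where $C_\sigma$ is a constant multiple of $\sigma^{-1}e^{-\alpha^2\sigma^2/2}$. Let $\sigma\to\infty$. By dominated convergence, the Barker and Metropolis acceptance probabilities from $\theta_-$ are asymptotic to

$$
C_\sigma\,\Gamma(\alpha)\Gamma(1-\alpha)\qquad\text{and}\qquad \frac{C_\sigma}{\alpha(1-\alpha)} .
$$

Dividing by $\pi(\theta_+)$ gives the spectral gaps $\gamma_G$ and $\gamma_{\rm Met}$, both of which tend to zero. Hence

$$
\frac{\operatorname{var}_{\rm Met}(f)}{V(f)}=\frac{2/\gamma_{\rm Met}-1}{1/\gamma_G-1}\;\longrightarrow\;2\,\Gamma(1+\alpha)\Gamma(2-\alpha).
$$

The limit is $1.57\ldots$ for equally likely states, and tends to $2$ as $\alpha$ tends to $0$ or $1$. So memory can be worth the full factor of two even against the best memoryless test.

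### 6.2 A GAUSSIAN MEAN

In the example of Seita et al. (2017, Section 2.2), the posterior is $\mathcal N(\mu,1/N)$ and the minibatch mean is $\bar x^*\sim\mathcal N(\mu,1/b)$. This is our sampler model with $\phi(\theta)=N\theta$. The law $\hat\pi_Y$ is normal with mean $(N\theta+b\bar x^*)/(N+b)$, so $G$ is an autoregression with coefficient $N/(N+b)$.

For $f=\theta-\mu$, inequality (2) gives

$$
\operatorname{Var}(T_n/n)\ge\frac1{N+nb},\qquad V(f)=\frac1b .
$$

This is one effective sample per pass over the data, the rate found for averaged stochastic gradient descent by Mandt et al. (2017). Reflecting $\theta$ about the mean of $\hat\pi_Y$ attains $V(f)$ without memory.

For $f=N(\theta-\mu)^2-1$, the Cramér-Rao bound is zero, while

$$
V(f)=\frac{2N^2}{b\,(2N+b)} .
$$

### 6.3 A MODEL WITHOUT GAUSSIAN NOISE

Theorems 2 and 3 use the noise model only through Lemma 1. As an illustration, take a proper prior, bounded likelihoods $L_1,\dots,L_N$, and constants $0<B_i<\inf L_i$. For a dataset $D\subseteq\{1,\dots,N\}$, let the minibatch $Y$ contain each $i\in D$ independently with probability $1-B_i/L_i(\theta)$, as in Maclaurin and Adams (2014). Call a method exact if it sees only $(X,Y)$ and is correct for every $D$.

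Then $\hat\pi_y\propto p_0\prod_{i\in y}(L_i-B_i)$, whatever $D$ is. The equation $\mathbb E H_u(Y)=0$ of Appendix A.1 involves only sets $y\subseteq D$, and gives positive weight to $y=D$. Induction on $|D|$ yields $H_u=0$. So Lemma 1 holds, and with it Theorem 1.

## 7 CONCLUSIONS AND DISCUSSIONS

The autocovariances of the Barker chain give the exact limit on what tests and samplers with memory can achieve. A small feedback term in the correction variable approaches that limit.

The results concern exact methods whose memory has a target-independent stationary law. They do not cover stored likelihood estimates, or approximate tests such as the numerically corrected test of Seita et al. The cost measured is the number of minibatches. The kernel $R_y$ comes from an existence theorem, and we make no claim about its arithmetic cost or about how long Algorithm 1 takes to reach its asymptotic regime. A cheap implementation and a treatment of estimated noise variance are left open.

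# Appendix

## A PROOFS

### A.1 PROOF OF LEMMA 1

*The conditional law for tests.* Put $\delta=\Delta(\theta_-,\theta_+)$. Given the unordered pair, the odds that $\theta=\theta_+$ are $e^\delta$. When $\theta=\theta_\pm$, we have $z\sim\mathcal N(\delta\pm\sigma^2/2,\sigma^2)$.

If $\sigma>0$, the ratio of these two densities is $e^{z-\delta}$, so the odds given $z$ are $e^z$. Moreover, given the pair, $z$ has a density of the form

$$
C(\delta)\,e^{\delta z/\sigma^2}\rho(z), \tag{3}
$$

with $\rho>0$ independent of $\delta$. If $\sigma=0$, then $z=\delta$ and the odds are again $e^z$.

*The conditional law for samplers.* Given $\theta$, we have $Y\sim\mathcal N(bw+\phi(\theta),bI)$. Expanding the square shows that the joint law of $(\theta,Y)$ is

$$
C(w)\,e^{w\cdot y}\,e^{-|y-\phi(\theta)|^2/(2b)}\,\pi(d\theta)\,dy . \tag{4}
$$

So $\theta$ given $Y$ has law $\hat\pi_Y$.

*The equivalence.* Since $\xi$ and $Y$ are independent given $\theta$, the state $X$ given $Y$ has law $\hat\pi_Y\otimes\nu$. For bounded $u$, define

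$$
H_u(y)=\int (A_yu-u)\,d(\hat\pi_y\otimes\nu).
$$

This function is bounded and does not depend on the target. Also,

$$
\mathbb E[u(X_1)-u(X_0)]=\mathbb E\,H_u(Y).
$$

The stated condition therefore implies exactness.

Conversely, suppose the method is exact. For samplers, (4) and uniqueness of Laplace transforms give $H_u=0$ almost everywhere.

For tests, fix a pair. Apply exactness to the target on that pair with odds $e^\delta$, and to the proposal that swaps the two points, for all real $\delta$. If $\sigma>0$, then (3) and uniqueness of Laplace transforms give $H_u(\theta_-,\theta_+,z)=0$ for almost every $z$. If $\sigma=0$, we get this directly for every $z$. Hence $H_u(Y)=0$ almost surely under any target and proposal.

In both cases, let $u$ run through a countable measure-determining class. ∎

### A.2 PROOF OF LEMMA 2

Every finite convex function is an increasing limit of convex Lipschitz functions. By mollification, it therefore suffices to consider smooth convex Lipschitz $\varphi$ with bounded Hessian.

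Put $\Psi(x)=\mathbb E\,\varphi(\xi+x)$ and $H=\nabla^2\Psi(0)$. Then

$$
\nabla^2\Psi(x)=\int\nabla^2\varphi(v)\,\nu(v-x)\,dv .
$$

Since $|(\log S')'|\le1$, we have $|\log\nu(v-x)-\log\nu(v)|\le|x|_1/s$. As $\nabla^2\varphi$ is positive semidefinite,

$$
e^{-|x|_1/s}H\;\preceq\;\nabla^2\Psi(x)\;\preceq\; e^{|x|_1/s}H .
$$

Taylor's theorem and $\mathbb EU=0$ now give

$$
\begin{aligned}
\mathbb E\,\Psi(aU)&\ge\Psi(0)+\tfrac12a^2e^{-am/s}\,\mathbb E[U^\top HU],\\
\mathbb E\,\Psi(-(1-a)U)&\le\Psi(0)+\tfrac12(1-a)^2e^{(1-a)m/s}\,\mathbb E[U^\top HU].
\end{aligned}
$$

The first right side is at least the second, because

$$
2\log\frac a{1-a}=2\log\frac{1+\epsilon}{1-\epsilon}\ge4\epsilon=\frac ms . \qquad ∎
$$

### A.3 PROOF OF THEOREM 2

Let $Y_t$ be the statistic drawn in the step from $X_{t-1}$ to $X_t$. Set

$$
r=1-\tfrac1n,\qquad u=(I-rG)^{-1}f,\qquad \psi=K^*u,\qquad h=K\psi=Gu .
$$

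The right side of (2) equals $\langle f,h\rangle$. Define

$$
M=h(\theta_0)+\sum_{t=1}^n\big(\psi(Y_t)-h(\theta_{t-1})\big).
$$

The summands are martingale differences, and $\|\psi\|^2=\langle u,h\rangle$. So

$$
\mathbb EM^2=\|h\|^2+n\big(\|\psi\|^2-\|h\|^2\big)=n\langle u-rGu,h\rangle=n\langle f,h\rangle .
$$

By Lemma 1, $(Y_t,X_t)$ has the same law as $(Y_t,X_{t-1})$. Hence $\mathbb E[\psi(Y_t)\mid X_t]=h(\theta_t)$. For $j\ge t$, the Markov property then gives

$$
\mathbb E[\psi(Y_t)f(\theta_j)]=\mathbb E[h(\theta_t)f(\theta_j)].
$$

The summands of $M$ with $t>j$ are orthogonal to $f(\theta_j)$. The others telescope, so for $1\le j\le n$,

$$
\mathbb E[Mf(\theta_j)]=\mathbb E\Big[\Big(h(\theta_0)+\sum_{t=1}^j\big(h(\theta_t)-h(\theta_{t-1})\big)\Big)f(\theta_j)\Big]=\langle f,h\rangle .
$$

Summing over $j$ gives $\mathbb E[MT_n]=n\langle f,h\rangle$. Therefore

$$
0\le\mathbb E(T_n-M)^2=\mathbb E\,T_n^2-n\langle f,h\rangle . \qquad ∎
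$$

### A.4 PROOF OF THEOREM 3

*Step 1: exactness.* Fix $y$ and start from $\hat\pi_y\otimes\nu$. The move in line 2 of the algorithm preserves this law. In the other branch, $\zeta_{\rm new}$ has the law of $\zeta$, by the choice of $R_y$. Line 5 draws from the conditional law of $\theta$ given $\zeta$. So $(\theta_{\rm new},\zeta_{\rm new})$ has the law of $(\theta,\zeta)$, and Lemma 1 applies.

Let $P$ be the transition operator of the algorithm. For functions of $\theta$, define

$$
\|f\|_{-1}^2=\sum_{k\ge0}\langle f,G^kf\rangle=\|f\|^2+V(f).
$$

This is a Hilbert norm on the functions for which it is finite. We may assume that $f$ is one of them. By the spectral theorem,

$$
\|(I-G)u\|_{-1}^2=\langle u,(I-G)u\rangle\le\|u\|^2 . \tag{5}
$$

*Step 2: an explicit solution of the Poisson equation.* Let $u=e\cdot g$ with $e\in\mathbb R^m$, and let $f_0=(I-G)u$.

Given $X$, the mean increment of $\zeta=\xi+ag(\theta)$ is $-a(I-G)g(\theta)$ in the first branch. In the second it is $-\mathbb E[U\mid X]=-(I-G)g(\theta)$, because $R_Y$ has mean-zero increments. Put $\kappa=1-\epsilon+\epsilon a$. Then $v=e\cdot\zeta/\kappa$ is square-integrable and satisfies $(I-P)v=f_0$.

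For any square-integrable $v$,

$$
\sum_{t=1}^n(I-P)v(X_t)=v(X_1)-v(X_{n+1})+\sum_{t=1}^n\big(v(X_{t+1})-Pv(X_t)\big). \tag{6}
$$

The last sum has orthogonal terms, each of variance $\|v\|^2-\|Pv\|^2$. Since $\xi$ is independent of $\theta$ in stationarity, (5) and (6) give

$$
\operatorname{var}_{m,\epsilon}(f_0)=2\langle v,f_0\rangle-\|f_0\|^2=\frac{2a}{\kappa}\|f_0\|_{-1}^2-\|f_0\|^2 . \tag{7}
$$

Here

$$
\frac{2a}\kappa=\frac{1+\epsilon}{1-\epsilon(1-\epsilon)/2}\le1+2\epsilon .
$$

On a finite space, every $f$ with $V(f)<\infty$ lies in the range of $I-G$. So (7) proves the last claim of the theorem.

*Step 3: a remainder bound uniform in $m$.* We use the resolvent method of Kipnis and Varadhan (1986) to show that, for any function $f_1$ of $\theta$,

$$
\operatorname{var}_{m,\epsilon}(f_1)\le\frac{11}{\epsilon}\|f_1\|_{-1}^2 . \tag{8}
$$

Write $\mathcal E(v)=\langle v,(I-P)v\rangle$, and let $G$ act on $\theta$ with $\xi$ fixed. Both branches of the algorithm preserve $\pi\otimes\nu$, so

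$$
\mathcal E(v)\ge\epsilon\,\langle v,(I-G)v\rangle .
$$

Take $v=(n^{-1}I+I-P)^{-1}f_1$, and put

$$
\beta=\langle f_1,v\rangle=n^{-1}\|v\|^2+\mathcal E(v).
$$

By Cauchy-Schwarz in the spectral representation of $G$,

$$
\beta\le\|f_1\|_{-1}\,\langle v,(I-G)v\rangle^{1/2}\le\|f_1\|_{-1}\sqrt{\beta/\epsilon}.
$$

Thus $\beta\le\|f_1\|_{-1}^2/\epsilon$. Now $f_1=v/n+(I-P)v$ and $\|v\|^2-\|Pv\|^2\le2\mathcal E(v)$. By (6),

$$
\Big\|\sum_{t=1}^nf_1(\theta_t)\Big\|\le3\|v\|+\sqrt{2n\,\mathcal E(v)}\le\sqrt{11\,n\beta},
$$

which proves (8).

*Step 4: approximation.* We have

$$
f-G^jf=(I-G)\sum_{k<j}G^kf,\qquad \|G^jf\|_{-1}^2=\sum_{k\ge2j}c_k\to0 .
$$

The span of the $g_i$ is dense in $L^2(\pi)$. By (5), there are therefore $u_m\in\operatorname{span}(g_1,\dots,g_m)$ such that $(I-G)u_m\to f$ in $\|\cdot\|_{-1}$, and hence also in $L^2$.

Apply (7) to $(I-G)u_m$ and (8) to the remainder. Since $\sqrt{\operatorname{var}}$ is subadditive,

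$$
\limsup_{m\to\infty}\operatorname{var}_{m,\epsilon}(f)\le(1+2\epsilon)\|f\|_{-1}^2-\|f\|^2=V(f)+2\epsilon\,\big(V(f)+c_0\big). \qquad ∎
$$

### A.5 PROOF OF COROLLARY 1

By Lemma 1, a memoryless exact test preserves the two-point law $\hat\pi_Y$. It therefore moves the same mass $F(Y)\le S(z)\wedge S(-z)$ in each direction. The chain is reversible, with Dirichlet form

$$
\mathcal E_F(u)=\mathbb E\big[F(Y)\,(u(\theta_+)-u(\theta_-))^2\big].
$$

For reversible chains the spectral theorem gives

$$
\operatorname{var}(f)+\|f\|^2=\sup_u\big\{2\langle f,u\rangle-\tfrac12\mathcal E_F(u)\big\}. \tag{9}
$$

The Metropolis test has the largest possible $F$. This is Peskun's argument, and it proves the first claim.

The Barker chain has $F=S(z)S(-z)$. Put

$$
Du=\sqrt{S(z)S(-z)}\,\big(u(\theta_+)-u(\theta_-)\big),\qquad J(u)=2\langle f,u\rangle-\|Du\|^2 .
$$

Then $J^*=\sup J=V(f)+\|f\|^2$ is finite and positive. For a maximizing sequence $u_j$,

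$$
\tfrac14\|Du_j-Du_k\|^2=J\big(\tfrac{u_j+u_k}2\big)-\tfrac12\big(J(u_j)+J(u_k)\big)\to0 .
$$

So $Du_j$ converges in $L^2$ to some $\chi$. From $J(2u_j)=2J(u_j)-2\|Du_j\|^2\le J^*$ we get $\|\chi\|^2\ge J^*/2>0$.

Insert $u_j$ into (9) for the Metropolis test and let $j\to\infty$:

$$
\operatorname{var}_{\rm Met}(f)+\|f\|^2\ge J^*+\mathbb E\Big[\chi^2\Big(1-\frac1{2S(|z|)}\Big)\Big].
$$

The last term is positive, because $z\ne0$ almost surely. Theorem 3 completes the proof. ∎

### A.6 PROOF OF COROLLARY 2

For $0\le r<1$, completing the square gives

$$
\sup_\psi\big\{2\langle f,K\psi\rangle-\|\psi\|^2+r\|K\psi\|^2\big\}=\big\langle K^*f,(I-rK^*K)^{-1}K^*f\big\rangle=\sum_{k\ge1}r^{k-1}c_k .
$$

Taking the supremum over $r$ yields

$$
V(f)=\sup_\psi\big\{2\,\mathbb E[f(\theta)\psi(Y)]-\mathbb E\operatorname{Var}(\psi(Y)\mid\theta)\big\}. \tag{10}
$$

For the target $\pi$ we may take $Y_b=\phi(\theta)+W_b$, where $W$ is a standard Brownian motion independent of $\theta$. The choice $\psi(y)=y\cdot\operatorname{Cov}_\pi(f,\phi)/b$ in (10) gives the stated lower bound.

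Now let $b<b'$. Given a square-integrable $\psi'(Y_{b'})$, put $\psi(Y_b)=\mathbb E[\psi'(Y_{b'})\mid Y_b]$. The two have the same conditional mean given $\theta$.

Given $\theta$, expand $\psi'(Y_{b'})$ in Hermite polynomials of $W_{b'}/\sqrt{b'}$. Conditioning on $W_b$ multiplies the variance of the degree-$k$ component by $(b/b')^k$. Hence

$$
\operatorname{Var}(\psi(Y_b)\mid\theta)\le\frac b{b'}\operatorname{Var}(\psi'(Y_{b'})\mid\theta).
$$

Using $(b'/b)\psi$ in (10) and taking the supremum over $\psi'$ gives $V_b(f)\ge(b'/b)\,V_{b'}(f)$. ∎
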